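# Inductive Inference of Logic Programs over Infinite Terms

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Shapiro's Model Inference System [10] must be told every predicate of the unknown program, and it needs an oracle for each. Sakakibara [9] removed this requirement for linear monadic logic programs. His algorithm observes one predicate, invents the others as states of a frontier-to-root tree automaton, and runs in time polynomial in the number $n$ of states and the size $m$ of the counter-examples.

That method depends on terms being finite. Programs over streams and cyclic data use infinite terms, and they mix inductive with coinductive definitions [11]. On an infinite tree a frontier-to-root automaton may have many runs, so the learner must also discover which run is the right one. A wrong choice may be caused by a missing state, and the counter-example need not contain a context that reveals this state.

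For infinite words, Maler and Pnueli [7] gave a polynomial time algorithm for the regular languages in the Borel class $\Delta^0_2$. These are the regular languages whose membership can be decided in the limit from finite prefixes. For infinite trees, Angluin, Antonopoulos and Fisman [2] treated the languages of the form "every path belongs to $K$", where $K$ is such a word language.

We prove the following results, for alphabets of bounded arity.

* **Every regular $\Delta^0_2$ set of infinite trees can be inferred in polynomial time** from membership queries and counter-examples (Theorem 7). The parameters are those of [9]: the Myhill–Nerode index $n$ and the size $m$ of the counter-examples. Queries are ordinary cyclic terms, and conjectures are stratified logic programs.
* The same algorithm infers **every stratified linear monadic program**, with any number of inductive and coinductive strata, provided that the predicates passed from one stratum to a higher one can be observed and are listed in the order of their strata. The unobserved predicates are replaced by invented ones.
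* A **Myhill–Nerode theorem** holds: a $\Delta^0_2$ set of infinite trees is regular iff its index is finite, and it is then defined by a program with $O(n^3)$ predicates (Theorem 4). This is a counterpart for trees of a theorem of Staiger [12] on words.
* With one observed predicate, no bound polynomial in $n$ and $m$ is possible at the next Borel level (Proposition 8).

We choose among runs by a sequence of pairwise preferences between states. When the examples give contradictory preferences, we reduce the contradiction to one periodic branch. A Baire category argument shows that an experiment of polynomial size along this branch must expose a new state.

## 2. Infinite trees and stratified linear monadic logic program

Let $\Gamma$ be a finite ranked alphabet whose arities are bounded by a constant, and let $T$ be the set of finite and infinite trees over $\Gamma$. The subtree of $t$ at a node $\nu$ is $t_\nu$. A tree is *regular* if it has finitely many different subtrees. It is then given by a finite graph, and its *size* is the number of vertices.

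A *context* $c$ is a tree with exactly one leaf labeled by a new symbol $\Box$. Substituting $t$ for $\Box$ gives $c\cdot t$, and $c^i$ is the $i$-fold composition of $c$. The path from the root to $\Box$ is the *spine*, and the subtrees hanging from it are the *side trees*.

The set $T$ is a compact metric space in which two trees are near if they coincide to a large depth. A set is $G_\delta$ if it is a countable intersection of open sets. It is $\Delta^0_2$ if both it and its complement are $G_\delta$.

A set of trees is *regular* if a Rabin tree automaton accepts it or, equivalently, if it is definable in monadic second-order logic. Regular sets are closed under Boolean operations, and every nonempty one contains a regular tree [8].

**Definition** A *stratified linear monadic logic program* is a finite set of clauses over monadic predicates, subject to the following conditions.

(a) Each head is $R(x)$ or $R(f(x_1,\dots,x_k))$ with distinct variables. Each body literal is applied to the term in the head or to one of its variables.

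(b) The predicates are divided into ordered strata. A body may use the stratum of its head positively, and lower strata positively or negatively.

(c) Each stratum is declared *inductive* or *coinductive*. The strata are interpreted over $T$ in order, by the least or the greatest fixed point respectively.

The predicates of such a program are definable in monadic second-order logic, so they denote regular sets. On a regular tree they can be evaluated in polynomial time by iteration on its graph.

**Definition** Let $P_1,\dots,P_r\subseteq T$ be the *observed predicates*, and let $\mathrm{obs}(t)\in\{0,1\}^r$ list their values at $t$. Write $s\equiv t$ if $\mathrm{obs}(c\cdot s)=\mathrm{obs}(c\cdot t)$ for every context $c$. This is a congruence, and its number of classes is the *index* $n$.

Let $t^{(j)}$ be the tree $t$ with every node $\nu$ marked by the values of $P_1,\dots,P_{j-1}$ at $t_\nu$. The list $P_1,\dots,P_r$ is *graded* if for each $j$ there is a $\Delta^0_2$ set $D_j$ of marked trees such that
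$$t\in P_j \iff t^{(j)}\in D_j .$$
Trees $s$ and $t$ are *$j$-close to depth $d$* if $s^{(j)}$ and $t^{(j)}$ coincide on the nodes of depth less than $d$.

For $r=1$ there are no marks, and "graded" means that $P_1$ is $\Delta^0_2$. This case covers all sets of finite trees and all Boolean combinations of open sets. It also covers, for example, the finite lists of possibly infinite terms in which an odd number of entries contain a given symbol.

**Proposition 1** A list of regular predicates has finite index. A list of predicates of a stratified program is graded if it is ordered by strata and contains every predicate that is used in a stratum above its own.

*Proof.* Take an automaton for each predicate. Two trees accepted from the same states of these automata are $\equiv$-equivalent, which proves the first assertion.

For the second, regard the stratum of $P_j$ as a program over marked trees that reads its lower predicates from the marks. Each finite stage of the fixed point iteration depends on a bounded depth only, so it defines a set that is both open and closed. A ground atom heads finitely many ground clauses, each with a finite body, so both fixed points are reached in $\omega$ stages. Hence $D_j$ can be taken open for an inductive stratum and closed for a coinductive one. ∎

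We use the topological assumption only through the next lemma.

**Lemma 2** Let the list be graded, and fix $j$. There is no nonempty $Y\subseteq T$ with the following property: for every $y\in Y$ and every $d$, some $y'\in Y$ is $j$-close to $y$ to depth $d$ and differs from $y$ on $P_j$.

*Proof.* Otherwise $D_j$ and its complement would give two disjoint dense $G_\delta$ subsets of the closure of $\{y^{(j)}:y\in Y\}$. This contradicts the Baire category theorem. ∎

## 3. Tree automaton with preferences

**Definition** An *automaton* consists of a finite set $Q$ of states, a map $\delta_f:Q^k\to Q$ for each symbol $f$ of arity $k$, and an output in $\{0,1\}^r$ for each state. The output gives the state a value for each $P_j$.

A *run* on $t$ labels the nodes by states so that the label of each $f$-node is $\delta_f$ of the labels of its children. An *elementary translation* is a map $x\mapsto\delta_f(q_1,\dots,x,\dots,q_k)$. A *translation* is a composition of zero or more elementary ones.

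A *sample* $(X,\lambda)$ is a subtree-closed set $X\subseteq T$ with a map $\lambda:X\to Q$ such that $\nu\mapsto\lambda(t_\nu)$ is a run on every $t\in X$. We call this run the *sample run*.

Let $I$ be a reflexive symmetric relation on $Q$. Let $W(I)$ be the set of pairs $(t,q)\in X\times Q$ such that $t$ has a run with $q$ at the root which is $I$-related to the sample run at every node. Put
$$\mathrm{Pref}(I)=\{(q,q):q\in Q\}\cup\{(q,\lambda(t)):(t,q)\in W(I)\}.$$
Thus a pair $(q,p)$ of distinct states is in $\mathrm{Pref}(I)$ if the sample somewhere prefers $p$ to $q$. Define
$$I_0=Q^2,\qquad R_i=\mathrm{Pref}(I_i),\qquad I_{i+1}=R_i\cap R_i^{-1},\qquad h=|Q|^2 .$$
Since $\mathrm{Pref}$ is monotone, the $I_i$ decrease, and $I_h=I_{h+1}$. By induction on $i$, enlarging the sample can only enlarge $I_i$ and $R_i$.

For finite $X$ these relations are computable in polynomial time. To obtain $W(I)$, begin with all $(t,q)$ such that $(q,\lambda(t))\in I$. Repeatedly delete $(f(t_1,\dots,t_k),q)$ if there are no remaining pairs $(t_i,q_i)$ with $\delta_f(q_1,\dots,q_k)=q$.

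**Definition** The sample is *in conflict* if $I_h$ relates two states with different outputs. The *constructed program* has predicates $A_{i,p}$ and $B_{i,p}$ for $0\le i\le h$ and $p\in Q$, and the following clauses:

$$\begin{aligned}
A_{i,p}(f(\bar x))&\leftarrow \neg B_{i,p}(f(\bar x)),\,A_{i,p_1}(x_1),\dots,A_{i,p_k}(x_k) &&\text{if }\delta_f(p_1,\dots,p_k)=p,\\
B_{i+1,p}(x)&\leftarrow \neg A_{i,p}(x) &&\text{for }i<h,\\
B_{i+1,p}(x)&\leftarrow A_{i,q}(x) &&\text{for }i<h,\ (q,p)\notin R_i,\\
P_j(x)&\leftarrow A_{h,p}(x) &&\text{if }p\text{ has value 1 for }P_j .
\end{aligned}$$

Its strata are $B_0,A_0,B_1,\dots,A_h$, followed by the $P_j$. The strata $A_i$ are coinductive. Informally, $A_{i,p}$ says that $p$ is still possible in round $i$, and $B_{i,p}$ says that $p$ has been eliminated.

**Lemma 3** If the sample is not in conflict, the constructed program gives every $t\in X$ the output of $\lambda(t)$.

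*Proof.* Let $A_i(t)=\{p: A_{i,p}(t)\text{ holds}\}$. By coinduction, $p\in A_i(t)$ iff $t$ has a run $\rho$ with $p$ at the root such that $B_{i,\rho(\nu)}(t_\nu)$ is false for all $\nu$. Such a run satisfies $\rho(\nu)\in A_i(t_\nu)$ everywhere. We show by induction on $i$ that, for all $t\in X$,
$$\lambda(t)\in A_i(t)\qquad\text{and}\qquad A_i(t)\times A_i(t)\subseteq I_i .$$

The case $i=0$ is clear. Assume the statement for $i$, and let $q\in A_i(t)$. A run showing this is $I_i$-related to the sample run, so $(q,\lambda(t))\in R_i$. Hence $B_{i+1,\lambda(t)}(t)$ is false for every $t\in X$, and the sample run shows that $\lambda(t)\in A_{i+1}(t)$.

If $p,q\in A_{i+1}(t)$, the clauses for $B_{i+1}$ give $p,q\in A_i(t)$ and $(q,p),(p,q)\in R_i$. So $(p,q)\in I_{i+1}$, which completes the induction.

For $i=h$, all states in $A_h(t)$ therefore have the output of $\lambda(t)$. ∎

For a sample in conflict we fix the following notation.

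* $I=I_h$ and $W=W(I)$.
* $j$ is the least number such that some translation sends some pair of $I$ to states that differ on $P_j$.
* $p\sim q$ means that no translation sends $p,q$ to states that differ on one of $P_1,\dots,P_{j-1}$.

The relation $\sim$ is a congruence of the automaton, and it contains $I$. (For $r=1$ it relates all states.) Since $I$ is symmetric and $I\subseteq\mathrm{Pref}(I)$, we have:

$$\text{if }(p,q)\in I\text{ and }p\ne q,\text{ then }(t,q)\in W\text{ for some }t\text{ with }\lambda(t)=p. \tag{$*$}$$

**Theorem 4** A graded list of finite index $n$ is defined by a stratified linear monadic logic program with at most $2n(n^2+1)$ auxiliary predicates. In particular, a $\Delta^0_2$ set of trees is regular iff it has finite index.

*Proof.* Take the automaton $T/{\equiv}$ and the sample $X=T$, where $\lambda(t)$ is the class of $t$. By Lemma 3 and Proposition 1, it suffices to exclude a conflict.

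Suppose there is one. Choose $(p,q)\in I$ and a context $e$ that sends $p,q$ to classes differing on $P_j$. Let $Y$ consist of the trees $e\cdot t$ such that $t$ has two $I$-related runs with roots $p$ and $q$, one of which is the sample run. By $(*)$, $Y$ is nonempty.

Let $e\cdot t\in Y$, with sample run $\rho$ and other run $\rho'$, and let $d$ be given. Treat each node $\nu$ of $t$ of depth $d$ as follows.

* If $\rho(\nu)=\rho'(\nu)$, keep the subtree and continue both runs by its sample run.
* Otherwise $(*)$ gives a tree of class $\rho'(\nu)$ that has a run with root $\rho(\nu)$ which is $I$-related to its sample run. Put this tree at $\nu$ and continue the two runs accordingly.

The new tree $t'$ again has two $I$-related runs with roots $p$ and $q$, but its sample run is now the continuation of $\rho'$. So $e\cdot t'$ lies in $Y$ and differs from $e\cdot t$ on $P_j$. Since $I\subseteq{\sim}$, the two trees are $j$-close to depth $d$. This contradicts Lemma 2. ∎

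## 4. Predicate characterization matrix and its conflicts

In this section the unknown list is graded and has finite index $n$. We use the matrix of [1, 9], with regular trees in place of finite ones.

**Definition** Let $S$ be a finite subtree-closed set of regular trees, and let $E$ be a finite set of regular contexts containing $\Box$. For a tree $t$, $\mathrm{row}(t)$ is the function $e\mapsto\mathrm{obs}(e\cdot t)$ on $E$. The *matrix* $(S,E,M)$ records the rows of all trees $f(s_1,\dots,s_k)$ with $s_i\in S$.

The matrix is *closed* if each of these is the row of a member of $S$. It is *consistent* if $\mathrm{row}(f(s_1,\dots,s_k))$ is unchanged whenever one $s_i$ is replaced by a member of $S$ with the same row.

A failure of closedness is repaired by adding the offending tree to $S$. A failure of consistency in column $e$ is repaired by adding $e\cdot f(s_1,\dots,\Box,\dots,s_k)$ to $E$. Each repair increases the number of different rows of $S$. This number is at most $n$, because equivalent trees have equal rows.

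A closed consistent matrix defines an automaton. Its states are the rows of $S$, its outputs are given by the column $\Box$, and
$$\delta_f(\mathrm{row}(s_1),\dots,\mathrm{row}(s_k))=\mathrm{row}(f(s_1,\dots,s_k)).$$
Every subtree-closed $X\subseteq S$ is a sample with $\lambda=\mathrm{row}$. A tree built from members of $S$ by finitely many applications of symbols has a *predicted state*, computed by $\delta$ from the rows of those members.

Suppose that $(X,\lambda)$ is in conflict. We shall find a tree whose row differs from its predicted state.

For each $(t,q)\in W$ with $t=f(t_1,\dots,t_k)$, fix pairs $(t_i,q_i)\in W$ with $\delta_f(q_1,\dots,q_k)=q$. For each $i$ draw an edge from $(t,q)$ to $(t_i,q_i)$, carrying the translation
$$x\mapsto\delta_f(q_1,\dots,q_{i-1},\,x,\,\lambda(t_{i+1}),\dots,\lambda(t_k)).$$
A walk acts on $Q$ by composing the translations of its edges, the last edge acting first. For $w=(t,q)$ write $\lambda(w)=\lambda(t)$. Because $q_i\sim\lambda(t_i)$, we have:

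$$\text{a walk from }w\text{ to }w'\text{ sends every state}\sim\lambda(w')\text{ to a state}\sim\lambda(w). \tag{$**$}$$

**Definition** A *witness* consists of states $p\sim q$, a translation $\tau$ such that $\tau(p)$ and $\tau(q)$ differ on $P_j$, and the following data for each $z\in\{p,q\}$:

* a walk $\sigma_z$ from a vertex with tree $t_z$ to a vertex $v_z$;
* a nonempty closed walk $u_z$ at $v_z$;
* translations $\alpha_z$ and $\beta_z$.

For each $z$, with $p'=\beta_z(p)$ and $q'=\beta_z(q)$, we require:

(a) $p'\sim q'\sim\lambda(v_z)$;

(b) $u_z(p')=p'$ and $u_z(q')=q'$;

(c) $\alpha_z\sigma_z(p')=p$ and $\alpha_z\sigma_z(q')=q$;

(d) $\alpha_z(\lambda(t_z))=z$.

**Lemma 5** A finite sample in conflict has a witness. One whose walks and translations have length polynomial in $|X|$ and $|Q|$ can be found in polynomial time.

*Proof.* Say that $g:Q\to\{0,1\}$ *separates* $(t,q)\in W$ if $g(\lambda(t))\ne g(q)$. As $i$ goes from $0$ to $k$, the states
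$$\delta_f(q_1,\dots,q_i,\lambda(t_{i+1}),\dots,\lambda(t_k))$$
go from $\lambda(t)$ to $q$. So if $g$ separates $(t,q)$, there is an edge $c$ from $(t,q)$ such that $g\circ c$ separates the end of $c$.

By the choice of $j$ and by $(*)$, there are a translation $\tau_0$ and a vertex $w_0$ separated by the function $g_0$, where $g_0(x)$ is the value of $\tau_0(x)$ for $P_j$. Suppose that $g_i$ separates $w_i$. Choose a walk $b_i$ of length $|W||Q|^2$ from $w_i$ such that $g_{i+1}=g_i\circ b_i$ separates its end $(t,q)$. By $(*)$ there is also a vertex $(t',\lambda(t))$ with $\lambda(t')=q$, and $g_{i+1}$ separates it too. Let $w_{i+1}$ be the one of these two vertices for which
$$g_{i+1}(\lambda(w_{i+1}))\ne g_i(\lambda(w_i)). \tag{1}$$
In either case, by $(**)$, $b_i$ sends states $\sim\lambda(w_{i+1})$ to states $\sim\lambda(w_i)$.

Color each pair $i<i'$ by $\lambda(w_i)$ together with the map $b_i\cdots b_{i'-1}$. By Ramsey's theorem there is an infinite homogeneous set, and its map $\varepsilon$ is idempotent. Take $i_0<i_1<i_2$ in this set with $i_2\ge i_1+2$, and put
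$$p=\varepsilon(\lambda(w_{i_1})),\qquad q=\varepsilon b_{i_1}(\lambda(w_{i_1+1})),\qquad \tau=\tau_0b_0\cdots b_{i_0-1}.$$
Then $\varepsilon$ fixes $p$ and $q$, and $p\sim q\sim\lambda(w_{i_0})=\lambda(w_{i_2})$. By (1), $\tau(p)$ and $\tau(q)$ differ on $P_j$.

For $z=p$ let $i=i_1$, and for $z=q$ let $i=i_1+1$. Let $t_z$ be the tree of $w_i$, and put $\alpha_z=b_{i_0}\cdots b_{i-1}$. This gives (d).

Now apply $b_{i_0}\cdots b_{i_2-1}=\varepsilon$ to the pair $(p,q)$, one edge at a time from the end. Each of the $|W||Q|^2+1$ positions of the walk $b_i$ receives a vertex and a pair of states, so two positions receive the same ones. Let $u_z$ be the part of $b_i$ between them, and $\sigma_z$ the part before them. Let $\beta_z$ be the rest of $b_i$ composed with $b_{i+1}\cdots b_{i_2-1}$. Then (b) holds by the repetition, and (c) holds because $\varepsilon$ fixes $p$ and $q$. Condition (a) follows from $p\sim q\sim\lambda(w_{i_2})$ and $(**)$.

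To find a witness, enumerate $p,q$ and, for each $z$, the two ends of $\sigma_z$, the pair $(p',q')$ and its image under $\sigma_z$. The remaining requirements are reachability questions:

* in $Q^2$ for $\tau$, $\beta_z$ and the relation $\sim$;
* in $Q^3$ for $\alpha_z$;
* in $W\times Q^2$ for $\sigma_z$ and $u_z$.

Shortest paths give the stated lengths. ∎

We next turn a witness into trees. For $(t,q)\in W$, let $a_0(t,q)$ be a member of $S$ with row $q$, and put
$$a_{d+1}(t,q)=f(a_d(t_1,q_1),\dots,a_d(t_k,q_k)).$$
The tree $a_d(t,q)$ coincides with $t$ at depths less than $d$, and its predicted state is $q$.

Given $N\ge1$, put $D=N|X|$ and realize the edge from $(t,q)$ to $(t_i,q_i)$ by the context
$$f(a_D(t_1,q_1),\dots,a_D(t_{i-1},q_{i-1}),\,\Box,\,t_{i+1},\dots,t_k).$$
Realize $\tau,\alpha_z,\beta_z$ by contexts with side trees in $S$. We keep the same letters for all these contexts, and define
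$$\theta_z=\sigma_z\cdot u_z^N\cdot\beta_z,\qquad \gamma=\alpha_p\cdot\theta_p\cdot\alpha_q\cdot\theta_q,$$
$$y_p=\alpha_p\cdot t_p,\qquad y_q=\alpha_p\cdot\theta_p\cdot\alpha_q\cdot t_q .$$

**Definition** The *experiment of order $N$* is the set of all subtrees of the trees $\tau\cdot\gamma^i\cdot y_z$, for $0\le i\le N$ and $z\in\{p,q\}$.

By (b) and (c), each $\alpha_z\cdot\theta_z$ fixes the states $p$ and $q$. By (d), $\gamma^i\cdot y_z$ therefore has predicted state $z$ for every $i$. The number of trees of the experiment outside $S$ is polynomial in $N$, $|X|$ and $|Q|$, independently of $|S|$.

**Lemma 6** If $N\ge n$, some tree in the experiment of order $N$ has a row different from its predicted state.

*Proof.* Suppose not. A context acts as a map on the $n$ classes of $\equiv$. So for any context $c$, tree $s$ and $i\ge 0$,
$$c^{N+n!}\cdot s\equiv c^N\cdot s,\qquad\text{and}\qquad c^i\cdot s\equiv c^{i'}\cdot s\ \text{ for some } i'<n. \tag{2}$$

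*Step 1: the side trees can be deepened.* For $t\in X$, let $K_d(t)$ be the set of classes of trees that are $j$-close to $t$ to depth $d$. If $t=f(t_1,\dots,t_k)$, then $K_{d+1}(t)$ consists of those classes in $f(K_d(t_1),\dots,K_d(t_k))$ that agree with $t$ on $P_1,\dots,P_{j-1}$. The family $(K_d(t))_{t\in X}$ thus decreases with $d$ and determines the next family. Hence it is constant for $d\ge n|X|$.

Let $a_D(t,q)$ be a side tree occurring in the experiment. Its subtrees have their predicted rows, and down to depth $D$ these are $I$-related to the rows of the corresponding subtrees of $t$. Since $I\subseteq{\sim}$, it is $j$-close to $t$ to depth $D\ge n|X|$. Consequently, for every $d$ it is equivalent to a tree that is $j$-close to $t$ to depth $d$.

*Step 2: pumping preserves the predictions.* A *variant* of $\theta_z$ is obtained by increasing the exponent of $u_z$ by a multiple of $n!$ and replacing side trees by equivalent trees. Let $Y$ be the set of trees obtained from some $\tau\cdot\gamma^i\cdot y_z$, with $i\ge0$ arbitrary, by replacing each occurrence of $\theta_p$ and $\theta_q$ by a variant.

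The spine of such a tree is the path down to its final $t_z$. Predict a state at each spine node by applying to $\lambda(t_z)$ the translations below that node. We claim that the subtree at each spine node has the predicted row.

In that subtree, restore the original side trees, and restore the exponent $N$ in every power of $u_p$ or $u_q$ that it contains entirely. By (2), reduce the number of complete copies of $\gamma$ to fewer than $n$. If the node lies inside a power of $u_p$ or $u_q$, also reduce the number of complete copies below it in that power to fewer than $n$.

These changes preserve the class under $\equiv$. They also preserve the predicted state, because $\gamma$ fixes $p,q$ and because of (b). As $N\ge n$, the resulting tree belongs to the experiment. This proves the claim.

*Step 3: the trees of $Y$ alternate.* Let $y\in Y$ end in $t_z$, let $z'$ be the other one of $p,q$, and let $d$ be given. The walk $\sigma_z$, followed by repetitions of $u_z$, traces an infinite branch of $t_z$. Choose a variant $\theta'$ of $\theta_z$ that follows this branch for more than $d$ steps. By Step 1, its side trees along the branch can be chosen $j$-close to the corresponding subtrees of $t_z$ to depth $d$.

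Replace the final $t_z$ of $y$ by $\theta'\cdot\alpha_{z'}\cdot t_{z'}$. The result $y'$ lies in $Y$. By Step 2 the rows of $y$ and $y'$ are $\tau(z)$ and $\tau(z')$, so the two trees differ on $P_j$.

By Step 2, (a) and $(**)$, the rows along the new copy of the branch are $\sim$-related to the rows at the same nodes of $t_z$. Since $\sim$ is a congruence, the same is true on the spine above the replacement, where the side trees are unchanged. Hence $y'$ is $j$-close to $y$ to depth $d$. This contradicts Lemma 2. ∎

## 5. Inductive inference algorithm for stratified linear monadic logic program

**Input:** An oracle EX() that enumerates all regular trees $t$ with their values $\mathrm{obs}(t)$, and an oracle MEMBER that returns $\mathrm{obs}(t)$ for a given regular tree $t$.

**Output:** A sequence of stratified linear monadic logic programs.

**Procedure:**

```
S := ∅;  X := ∅;  E := {□};  LP := ∅;
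loop
    store the next example from EX();
    while LP is wrong on some stored tree t do
        put all subtrees of t into both X and S;
        repair (S, E, M) until it is closed and consistent;
        while the sample (X, row) is in conflict do
            find a witness;
            using MEMBER, find the least N whose experiment contains
                a tree with a row other than its predicted state;
            put this experiment into S (but not into X);
            repair (S, E, M) until it is closed and consistent;
        end;
        LP := the constructed program of the sample (X, row);
    end;
    output LP;
end.
```

The trees $t$ selected by the outer while loop are the *counter-examples*.

**Theorem 7** Fix a bound on the arities of $\Gamma$. Let $P_1,\dots,P_r$ be a graded list of finite index $n$. This includes any single regular $\Delta^0_2$ set, and any list of predicates of a stratified program as in Proposition 1.

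*(Correctness)* The algorithm uses at most $2n^5$ counter-examples. It converges to a program that defines $P_1,\dots,P_r$ on all finite and infinite trees.

*(Time complexity)* If the counter-examples have size at most $m$, the total time spent in the body of the outer while loop is polynomial in $n$, $m$, $r$ and $|\Gamma|$. Hence, if an equivalence oracle supplies regular counter-examples, the list is learned exactly in polynomial time.

*Proof.* The number $|Q|$ of different rows never decreases and is at most $n$. If trees are added to $S$ and $|Q|$ is the same after the repairs, then no repair took place, so $E$ and the automaton are unchanged.

By Lemmas 5 and 6, each pass through the inner loop finds an experiment with $N\le n$. If the automaton were unchanged after adding it, every tree of the experiment would have its predicted row, by the definition of $\delta$ on the enlarged $S$. So each pass increases $|Q|$, and there are at most $n$ passes in total.

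Consider a counter-example $t$ whose treatment does not increase $|Q|$. The automaton is unchanged, and the enlarged sample is not in conflict. By Lemma 3 the new program is right on $t$, so it differs from the old one. Hence some $R_i$ with $i<h$ has changed. For a fixed automaton these relations only grow, and $\sum_{i<h}|R_i|\le|Q|^4$. The number of counter-examples is therefore at most
$$n+\sum_{l=1}^n l^4\le 2n^5 .$$

The last program is right on every regular tree, since each one is eventually presented. Its predicates are regular, and so are the $P_j$ by Theorem 4. Each symmetric difference is thus a regular set with no regular tree, and so it is empty.

For the time bound, store all trees in one graph with shared subtrees. Only counter-examples enter $X$, so $|X|\le2n^5m$. The set $S$ consists of $X$, at most $n$ trees added for closedness, and at most $n$ experiments of order at most $n$. Hence $|S|$ is polynomial.

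The set $E$ has at most $n+1$ members, each with a spine of length at most $n$ and side trees in $S$. As the arities are bounded, the matrix has polynomial size, and so does every query. The relations $R_i$, the witnesses and the program are computed in polynomial time, as shown above. ∎

The assumption $\Delta^0_2$ cannot be weakened to $G_\delta$. The proof is a counting argument of the kind used in [6].

**Proposition 8** Let $\Gamma$ consist of three unary symbols. For every $l\ge1$ and every deterministic algorithm that learns the regular $G_\delta$ sets, there is such a set of index at most 2 on which the algorithm can be forced to use at least $0.09\cdot2^l$ membership queries and counter-examples, these counter-examples having size $l+1$.

*Proof.* Let $\Gamma=\{a,b,\#\}$. For $A\subseteq\{a,b\}^l$, let $L_A$ be the set of infinite words with infinitely many occurrences of factors $\#w\#$, $w\in A$. It is regular and $G_\delta$. Its index is at most 2, since prefixes do not affect membership. Moreover $(\#w)^\omega\in L_A$ iff $w\in A$.

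Suppose that more than $2^{0.82\cdot2^l}$ sets $A$ agree with the answers given so far. The binary entropy of $1/4$ is less than $0.82$. By subadditivity of entropy, some $w$ belongs to between one quarter and three quarters of these sets. Any conjecture can then be refuted by $(\#w)^\omega$ while a quarter of the sets remain possible. A membership query can be answered so that half remain. There are $2^{2^l}$ sets at the start, and the bound follows. ∎

## 6. Concluding remarks

(1) Any set of finite trees is open in $T$, and its index exceeds the size of its minimum tree automaton by at most one. Theorem 7 therefore contains the polynomial time result of [9], with the same parameters. The stratum $A_0$ of our program consists essentially of Sakakibara's transition clauses read coinductively. The higher strata select the right run.

(2) The idea that contradictory requirements on cycles reveal a missing state is due to Maler and Pnueli [7]. On trees, the unfoldings of a cyclic term with $m$ vertices act on $n^m$ tuples of classes, so direct pumping gives only an exponential bound. Lemma 5 and Step 1 of Lemma 6 avoid this. Our parameter counts states from the frontier, whereas [7] and [2] count them from the root. Neither measure is polynomially bounded by the other, so Theorem 7 does not imply their bounds.

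(3) Bojańczyk, Cavallari, Place and Skrzypczak [3] decide whether a given regular tree language is $\Delta^0_2$. They use an alternation game and patterns in the syntactic algebra, and our witnesses are in the same spirit. Our task differs in that the algebra is unknown and the pattern must be refuted by an experiment of polynomial size.

Colcombet, Doumane and Kuperberg [4] characterize regularity over regular trees by algebras that also classify contexts. Theorem 4 uses classes of trees alone, under a topological assumption. The growth of the relations $R_i$ resembles the learning of nested differences in [5].

(4) As in [9], the index can be exponential in the length of the unknown program, and the degree of the polynomial depends on the largest arity. The intermediate conjectures are stratified programs but need not denote $\Delta^0_2$ sets. We do not treat programs in which the predicates passed between strata are hidden, unless the observed list is still graded. Proposition 8 shows that such programs require a larger parameter than the index.
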